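\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\arXiv#1{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\def\smallsection#1{\smallskip\noindent\textbf{#1}.}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{B_{\operatorname{in}}}
\newcommand{\Hb}{H^{\operatorname{bil}}}
\newcommand{\Hs}{H^{\operatorname{sdde}}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Hankel error bounds for delay equations]{A Short Proof of the Hankel Error Bounds for Bilinear and Stochastic Delay Equations}
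\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Becker and Richter estimated the $L^2$ distance between the outputs of two bilinear delay systems by the trace distance of their Hankel operators, assuming zero history and a stability condition. We give a short proof under these assumptions. The Volterra expansion of the solution is replaced by one linear system with an enlarged output and one application of Gronwall's lemma. The resulting inequality holds for all square-integrable controls. It implies theirs, with $2\sqrt e$ in place of $4$, once a misplaced bracket in their statement is corrected. We also prove their bound for finite-dimensional stochastic delay equations with adapted controls, under the same two assumptions.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the error made when a bilinear delay system
\begin{equation}
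\label{eq:bild}
\begin{split}
\varphi'(t)&=A\varphi(t)+v(t)N\varphi(t-\tau)+Bu(t),\quad t>0,\\
\varphi(0)&=\Bin w,\qquad \varphi(t)=0\text{ for }t<0,
\end{split}
\end{equation}
with output $C\varphi$ is replaced by a second, usually smaller, system of the same form. Here $A$ generates a $C_0$-semigroup $(T(t))$ on a separable Hilbert space $K$, the delay is $\tau\ge0$, and the operators $N:K\to K$, $B:\R^n\to K$, $\Bin:\R^k\to K$, and $C:K\to\R^m$ are bounded. The vector $w\in\R^k$ selects the initial state, and $u,v$ are controls.

We also treat the stochastic delay differential equation (SDDE) on $\R^d$
\begin{equation}
\label{eq:sdde}
\begin{split}
dX_t&=(AX_t+Bu(t))\,dt+\sum_{i=1}^{\ell}N_iX_{t-\tau_i}\,d\beta^i_t,\\
X_0&=\Bin w,\qquad X_t=0\text{ for }t<0,
\end{split}
\end{equation}
with output $CX$ and delays $\tau_i\ge0$. In this equation $\beta$ is a standard Brownian motion in $\R^\ell$ for a filtration $(\mathcal F_t)$, and the columns of $\Bin$ belong to $L^2(\Omega,\mathcal F_0,\R^d)$.

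\medskip

For linear systems, Glover, Curtain, and Partington \cite{GCP} showed that the $L^1$ norm of the impulse response is at most twice the trace norm of the \emph{Hankel operator}, see also \cite{GO}. Becker and Hartmann \cite{BH} introduced Hankel operators for bilinear and stochastic systems and derived trace norm bounds for them. Stochastic systems with non-zero initial states were treated in \cite{BHRR}. Becker and Richter \cite{BR} then stated bounds of this kind for \eqref{eq:bild} and \eqref{eq:sdde}, in their analysis of a balanced truncation method that goes back to \cite{GDBA}.

The deterministic proof in \cite{BR}, which is the only one we know, expands the solution into a Volterra series. The delayed kernels are computed from a perturbed semigroup on $K\times L^2((-r,0),K)$, and each term is estimated by a mixed $L^1L^2$ norm of its kernel. These norms are bounded by blocks of the Hankel operator through \cite[Lemma 4.2]{BH}, and the blocks are summed along two diagonals.

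A second line of work uses energy estimates. For finite-dimensional bilinear systems without delay and with $B=0$, Redmann \cite[(2.11)]{R18} bounded the output energy by the observability Gramian times the exponential of the control energy. The same exponential occurs in his $L^2$ error bound for a different reachability Gramian \cite[Theorem 1.1]{R18}, in his $\mathcal H_2$ bound \cite{R19}, and in the bounds of Redmann and Pontes Duff for non-zero initial states \cite{RP}. Recent balancing methods for delay systems \cite{Reis,WSY} are built on Gramians other than those of \cite{BR}.

\medskip

Our proof joins the linear inequality of \cite{GCP} to the Gronwall argument of \cite{R18}, and we prove both in the form needed. What we add is the link between them. If $W$ is the bilinear observability map, then the \emph{linear} system $\psi'=A\psi+Bu$ with the enlarged output $(C\psi,WN\psi)$ has the same observability Gramian as the bilinear system. Its output is therefore controlled by the bilinear Hankel operator, and the extra component $WN$ is exactly what absorbs the delay term in the energy estimate. The argument needs no expansion of the solution, no semigroup on the history space, no mixed norms, and no summation over blocks.

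\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:Hankel} defines the Hankel operator and reduces the comparison of two systems to an estimate for one.
\item Section \ref{sec:kernel} contains the only lemma needed for deterministic systems.
\item Theorem \ref{theo:det} is proved in Section \ref{sec:proof}.
\item Section \ref{sec:sdde} deals with the stochastic equation.
\item Section \ref{sec:examples} gives two examples.
\end{itemize}

\subsection{Main results}
We compare two systems that share the delays, the controls, and the vector $w$. Their state spaces may differ. Objects of the second system carry a tilde, and $\Delta$ denotes the difference, so that $\Delta(C\varphi)=C\varphi-\widetilde C\widetilde\varphi$. For \eqref{eq:sdde} we put $T(t)=e^{tA}$ and $\|N\|^2=\|\sum_iN_i^TN_i\|$. The stability condition is that of \cite{BR}.

\begin{ass}[Stability]
\label{ass:stab}
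There are $M,\omega>0$ such that $\|T(t)\|,\|\widetilde T(t)\|\le Me^{-\omega t}$ for $t\ge0$ and
\[\theta:=M\max\{\|N\|,\|\widetilde N\|\}/\sqrt{2\omega}<1.\]
\end{ass}

The Hankel operators $\Hb$ and $\Hs$ are recalled in Definitions \ref{def:bil} and \ref{def:sdde}.

\begin{theo}[Deterministic systems]
\label{theo:det}
Let two systems \eqref{eq:bild} satisfy Assumption \ref{ass:stab}. Then for all $w\in\R^k$, $u\in L^2(\R_+,\R^n)$, and $v\in L^2(\R_+,\R)$,
\begin{equation}
\label{eq:main}
\|\Delta(C\varphi)\|_{L^2}\le e^{\|v\|_{L^2}^2/2}\Big(\|\Delta(\Hb)\|\,|w|+2\|\Delta(\Hb)\|_{\TC}\|u\|_{L^2}\Big).
\end{equation}
\end{theo}

In \cite[Theorem 1]{BR} the controls are given on a finite interval, and we extend them by zero. The columns of $\Bin$ are orthonormal there, so that $\varphi_0=\Bin w$ has norm $|w|$. As $2\sqrt e<4$, we obtain that theorem at once.

\begin{corr}[The bound of Becker and Richter]
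\label{corr:BR}
In Theorem \ref{theo:det}, let $u,v\in H^1(0,T_0)$ be extended by zero, let $\|v\|_{L^2}\le1$, and let $\Bin$ be an isometry. Then
\begin{equation}
\label{eq:BR}
\begin{split}
\|\Delta(C\varphi)\|_{L^2}\le4\|\Delta(\Hb)\|_{\TC}\Big(&\|\varphi_0\|\max\{1,\|v\|_{L^\infty}\}\\
&+\max\{\|u\|_{L^2},\|v\|_{L^1}\|u\|_{L^\infty}\}\Big).
\end{split}
\end{equation}
\end{corr}

\begin{rem}[A misplaced bracket]
\label{rem:bracket}
The last term in \eqref{eq:BR} is the one at which the proof in \cite[Section 5]{BR} arrives. The statement of \cite[Theorem 1]{BR} displays $\max\{\|u\|_{L^2},\|v\|_{L^1}\}\|u\|_{L^\infty}$ instead.\footnote{All references to \cite{BR} are to the arXiv version.} Read literally, that version is false: for $v=0$ and $w=0$ its right-hand side is quadratic in $u$, while the error is linear, see Section \ref{sec:examples}. When $\|u\|_{L^\infty}\ge\sqrt e/2$, the literal version also follows from \eqref{eq:main}.
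\end{rem}

\begin{theo}[Stochastic systems]
\label{theo:sdde}
Let two systems \eqref{eq:sdde}, driven by the same $\beta$, satisfy Assumption \ref{ass:stab}. Then for all $w\in\R^k$ and all adapted $u\in L^2(\Omega\times\R_+,\R^n)$,
\[
\|\Delta(CX)\|_{L^2(\Omega\times\R_+)}\le\|\Delta(\Hs)\|\,|w|+2\|\Delta(\Hs)\|_{\TC}\|u\|_{L^2(\Omega\times\R_+)}.
\]
\end{theo}

Two systems with independent noises are a special case: collect both noises in $\beta$, and give each system zero coefficients for the noise of the other. Moreover, $\|u\|_{L^2(\Omega\times\R_+)}\le\|u\|_{L^\infty_\omega L^2_t}$, and $|w|=\|X_0\|_{L^2(\Omega)}$ if the columns of $\Bin$ are orthonormal in $L^2(\Omega,\R^d)$. Hence Theorem \ref{theo:sdde} contains \cite[Theorem 2]{BR}.

\subsection*{Notation}
We write $\R_+=(0,\infty)$, and Lebesgue norms are taken over $\R_+$ unless another domain is shown. Hilbert spaces are real and separable, and $|\cdot|$ is the Euclidean norm. For operators, $\|\cdot\|$, $\|\cdot\|_{\HS}$, and $\|\cdot\|_{\TC}$ are the operator, Hilbert--Schmidt, and trace norms. We put $\mathfrak F(\R^p):=\bigoplus_{j\ge0}L^2(\R_+^{j+1},\R^p)$.

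\section{The Hankel operator and the error system}
\label{sec:Hankel}

Up to the labelling of components and variables, the following is the operator of \cite[Definitions 4.2 and 4.3]{BR}.

\begin{defi}[Bilinear Hankel operator]
\label{def:bil}
For $j\ge0$ let
\[V_j(t_0,\dots,t_j):=T(t_0)NT(t_1)\cdots NT(t_j).\]
Define $W:K\to\mathfrak F(\R^m)$ and $R:\R^k\oplus\mathfrak F(\R^n)\oplus\mathfrak F(\R^k)\to K$ by
\begin{align*}
Wx&:=\big(CV_j(\cdot)x\big)_{j\ge0},\\
R(w,f,g)&:=\Bin w+\sum_{j\ge0}\int_{\R_+^{j+1}}V_j(s)\big(Bf_j(s)+\Bin g_j(s)\big)\,ds,
\end{align*}
and set $\Hb:=WR$.
\end{defi}

Assumption \ref{ass:stab} gives $\int\|V_j(s)\|^2\,ds\le M^2\theta^{2j}/(2\omega)$. Since $B$, $\Bin$, and $C$ have finite rank, $W$ and $R$ are Hilbert--Schmidt, and $\Hb$ is of trace class. Of the map $R$ we use only the two summands $\Bin$ and
\[R_Bf:=\int_0^\infty T(s)Bf(s)\,ds,\qquad f\in L^2(\R_+,\R^n).\]
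The operators $W\Bin$ and $WR_B$ are restrictions of $\Hb$ to closed subspaces, so
\begin{equation}
\label{eq:restr}
\|W\Bin\|\le\|\Hb\|\quad\text{and}\quad\|WR_B\|_{\TC}\le\|\Hb\|_{\TC}.
\end{equation}

As usual, two systems are combined into an \emph{error system} on $K\oplus\widetilde K$, with coefficients
\begin{equation}
\label{eq:errsys}
A\oplus\widetilde A,\qquad N\oplus\widetilde N,\qquad\begin{pmatrix}B\\ \widetilde B\end{pmatrix},\qquad\begin{pmatrix}\Bin\\ \widetilde B_{\operatorname{in}}\end{pmatrix},\qquad\begin{pmatrix}C&-\widetilde C\end{pmatrix}.
\end{equation}
It has the same constants $M,\omega,\theta$, and its output is $\Delta(C\varphi)$. Its observability map is $(x,\widetilde x)\mapsto Wx-\widetilde W\widetilde x$, and its reachability map has the components $R$ and $\widetilde R$. Its Hankel operator is therefore $WR-\widetilde W\widetilde R=\Delta(\Hb)$. So it suffices to prove \eqref{eq:main} for a single system, with every $\Delta$ deleted.

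\section{Kernels of trace class operators}
\label{sec:kernel}

For a kernel that depends only on $t+s$, the next lemma is the inequality of \cite{GCP} mentioned in the introduction. We prove it by the standard device of integrating the singular value expansion along a diagonal.

\begin{lemm}
\label{lemm:kernel}
Let $\mathcal Y$ be a Hilbert space, and let $\Gamma:L^2(\R_+,\R^p)\to L^2(\R_+,\mathcal Y)$ be a trace class operator with integral kernel $\kappa\in L^2(\R_+^2,\HS(\R^p,\mathcal Y))$. If $\|\kappa(t,s)\|_{\HS}=h(t+s)$ for a continuous function $h$, then
\[\|h\|_{L^1}\le2\|\Gamma\|_{\TC}.\]
\end{lemm}

\begin{proof}
Take a singular value decomposition $\Gamma=\sum_j\sigma_j\langle\cdot,e_j\rangle f_j$ with orthonormal systems $(e_j)$ and $(f_j)$. Then $\kappa(t,s)=\sum_j\sigma_jf_j(t)e_j(s)^T$ in $L^2$. A subsequence of the partial sums converges almost everywhere, so
\[h(t+s)\le\sum_j\sigma_j\|f_j(t)\|\,|e_j(s)|\quad\text{for almost all }(t,s).\]
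By Fubini's theorem, for almost every $\varepsilon>0$ this holds at $(s+\varepsilon,s)$ for almost all $s$. For such $\varepsilon$ the Cauchy--Schwarz inequality yields
\[\frac12\int_\varepsilon^\infty h(t)\,dt=\int_0^\infty h(2s+\varepsilon)\,ds\le\sum_j\sigma_j\|f_j\|_{L^2}\|e_j\|_{L^2}=\|\Gamma\|_{\TC}.\]
Now let $\varepsilon\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{theo:det}}
\label{sec:proof}

Solutions of \eqref{eq:bild} are understood in the mild sense. Thus $\varphi$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and satisfies
\begin{equation}
\label{eq:mild}
\begin{split}
\varphi(t)&=\psi(t)+\int_0^tv(s)T(t-s)N\varphi(s-\tau)\,ds,\quad\text{where}\\
\psi(t)&:=T(t)\Bin w+\int_0^tT(t-s)Bu(s)\,ds.
\end{split}
\end{equation}
Picard iteration gives a unique such function, since $v$ is locally integrable.

\begin{proof}[Proof of Theorem \ref{theo:det}]
By \eqref{eq:errsys} we may consider a single system.

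\smallsection{Step 1: The enlarged output}
Define the bounded operator
\[\mathcal C:K\to\mathcal Y:=\R^m\oplus\mathfrak F(\R^m),\qquad\mathcal Cx:=(Cx,WNx).\]
We have $V_0(t)=T(t)$ and $V_{j+1}(t_0,\dots,t_j,t)=V_j(t_0,\dots,t_j)NT(t)$. Separating the last variable in each component of $Wx$ gives
\begin{equation}
\label{eq:key}
\|Wx\|^2=\int_0^\infty\big(|CT(t)x|^2+\|WNT(t)x\|^2\big)\,dt=\|\mathcal CT(\cdot)x\|_{L^2}^2.
\end{equation}

\smallsection{Step 2: The linear system}
The operator $\Gamma f:=\mathcal CT(\cdot)R_Bf$ has the exponentially decaying kernel $\mathcal CT(t+s)B$. By \eqref{eq:key}, $\|\Gamma f\|=\|WR_Bf\|$ for all $f$, so $\Gamma$ and $WR_B$ have the same singular values. Lemma \ref{lemm:kernel} and \eqref{eq:restr} show that $h(t):=\|\mathcal CT(t)B\|_{\HS}$ satisfies $\|h\|_{L^1}\le2\|\Hb\|_{\TC}$. By \eqref{eq:key} and Young's convolution inequality,
\begin{equation}
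\label{eq:linear}
\|\mathcal C\psi\|_{L^2}\le\|W\Bin w\|+\|h\|_{L^1}\|u\|_{L^2}\le\|\Hb\|\,|w|+2\|\Hb\|_{\TC}\|u\|_{L^2}.
\end{equation}

\smallsection{Step 3: The delay term}
Put $q(t):=\|WN\varphi(t)\|$ and set $T(t):=0$ for $t<0$. In $L^2(\R_+,\mathcal Y)$ define
\[g_s:=\mathcal CT(\cdot-s)N\varphi(s-\tau),\qquad z_t:=\mathcal C\psi+\int_0^tv(s)g_s\,ds.\]
Thus $z_t$ is the enlarged output that results if $v$ is switched off at time $t$. The map $s\mapsto g_s$ is continuous apart from a possible jump at $s=\tau$, so $t\mapsto z_t$ is locally absolutely continuous.

The function $g_s$ vanishes on $(0,s)$, and $\|g_s\|=q(s-\tau)$ by \eqref{eq:key}. Since the history is zero,
\begin{equation}
\label{eq:delay}
\int_0^t\|g_s\|^2\,ds\le\int_0^tq(s)^2\,ds.
\end{equation}
By \eqref{eq:mild}, $z_t$ coincides with $\mathcal C\varphi=(C\varphi,WN\varphi)$ on $(0,t)$. Hence
\begin{equation}
\label{eq:energy}
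\mathcal E(t):=\|z_t\|^2-\int_0^tq(s)^2\,ds=\|C\varphi\|_{L^2(0,t)}^2+\|z_t\|_{L^2(t,\infty)}^2.
\end{equation}
As $g_t$ vanishes on $(0,t)$, it follows that for almost every $t$
\[\frac{d}{dt}\|z_t\|^2=2v(t)\langle z_t,g_t\rangle\le2|v(t)|\sqrt{\mathcal E(t)}\,\|g_t\|\le v(t)^2\mathcal E(t)+\|g_t\|^2.\]
We integrate and use \eqref{eq:delay} to get
\[\mathcal E(t)\le\|\mathcal C\psi\|_{L^2}^2+\int_0^tv(s)^2\mathcal E(s)\,ds.\]
Gronwall's lemma and \eqref{eq:energy} now give
\[\|C\varphi\|_{L^2(0,t)}^2\le\mathcal E(t)\le e^{\|v\|_{L^2}^2}\|\mathcal C\psi\|_{L^2}^2.\]
Letting $t\to\infty$ and inserting \eqref{eq:linear} proves \eqref{eq:main}.
\end{proof}

\begin{rem}[Integral delays]
The form of the delay matters only in \eqref{eq:delay}. Suppose that $\varphi(t-\tau)$ is replaced by $\int_{-r}^0\eta(\sigma)\varphi(t+\sigma)\,d\sigma$ with $\|\eta\|_{L^1(-r,0)}\le1$, which is the second type of delay in \cite{BR}. Then $\|g_s\|\le\int_{-r}^0|\eta(\sigma)|q(s+\sigma)\,d\sigma$, and \eqref{eq:delay} follows from Minkowski's inequality. So Theorem \ref{theo:det} holds for these delays as well.
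\end{rem}

\section{Stochastic delay equations}
\label{sec:sdde}

Equation \eqref{eq:sdde} is linear, so it has a unique solution, and $\E\sup_{s\le t}|X_s|^2<\infty$ for all $t$. In particular, the stochastic integrals in the It\^o formulas below have mean zero. Let $\Phi$ be the matrix solution with $u=0$, $\Phi(0)=I$, and zero history. It is independent of $\mathcal F_0$. In this section $W$ and $R_B$ denote the stochastic maps of \cite[Section 6.1]{BR}.

\begin{defi}[Stochastic Hankel operator]
\label{def:sdde}
For $x\in\R^d$, $w\in\R^k$, and $f\in L^2(\Omega\times\R_+,\R^n)$, let
\begin{gather*}
Wx:=C\Phi(\cdot)x,\qquad R_Bf:=\E\int_0^\infty\Phi(s)Bf(s)\,ds,\\
\Hs(f,w):=C\Phi(\cdot)(R_Bf+\Bin w)\in L^2(\Omega\times\R_+,\R^m).
\end{gather*}
\end{defi}

\subsection{Gramians}
The next lemma shows that these finite rank operators are well defined. It also recovers the observation of \cite{BR} that the Gramians do not depend on the delays. On symmetric matrices with the trace inner product, consider the adjoint pair
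\[\mathcal LZ:=AZ+ZA^T+\sum_iN_iZN_i^T,\qquad\mathcal L^*Z=A^TZ+ZA+\sum_iN_i^TZN_i.\]

\begin{lemm}
\label{lemm:gram}
Under Assumption \ref{ass:stab}, $\Phi\in L^2(\Omega\times\R_+)$. The semigroup $e^{t\mathcal L}$ preserves positive semidefiniteness and decays exponentially. For symmetric $Z$,
\[\E\int_0^\infty\Phi(t)Z\Phi(t)^T\,dt=\int_0^\infty e^{t\mathcal L}Z\,dt.\]
\end{lemm}

\begin{proof}
Variation of constants and the It\^o isometry give
\[\E|\Phi(t)x|^2=|T(t)x|^2+\sum_i\int_0^t\E|T(t-s)N_i\Phi(s-\tau_i)x|^2\,ds.\]
Hence the finite quantity $J(t):=\E\int_0^t|\Phi(s)x|^2\,ds$ obeys $J(t)\le M^2|x|^2/(2\omega)+\theta^2J(t)$, which proves the first claim. So $\Pi(t):=\E\,\Phi(t)Z\Phi(t)^T$ is integrable. By It\^o's formula,
\[\Pi'(t)=A\Pi(t)+\Pi(t)A^T+\sum_iN_i\Pi(t-\tau_i)N_i^T\]
for almost every $t>0$. Thus $\Pi'$ is integrable too, $\Pi(t)\to0$, and integration yields $\mathcal L\int_0^\infty\Pi(t)\,dt=-Z$. As $Z$ is arbitrary, $\mathcal L$ is invertible, and $\int_0^\infty\Pi(t)\,dt=-\mathcal L^{-1}Z$ for every choice of delays.

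When all delays vanish, $\Pi(t)=e^{t\mathcal L}Z$. This proves the identity and the positivity. It also shows that $e^{t\mathcal L}$ is integrable, which in finite dimensions implies exponential decay.
\end{proof}

By the lemma, $P(t):=e^{t\mathcal L}(BB^T)$ and, by duality, $Q(t):=e^{t\mathcal L^*}(C^TC)$ are positive semidefinite and decay exponentially. Taking $Z=BB^T$ and $Z=xx^T$, we find
\begin{equation}
\label{eq:gram}
R_BR_B^*=\int_0^\infty P(t)\,dt,\qquad W^*W=\int_0^\infty Q(t)\,dt.
\end{equation}

\subsection{The error bound}
We apply Lemma \ref{lemm:kernel} to the delay-free quantities $P$ and $Q$, and return to the delay equation through a dissipation inequality. That last step is the elementary direction of the stochastic bounded real lemma \cite{HP}. The matrix it requires can be written down explicitly.

\begin{proof}[Proof of Theorem \ref{theo:sdde}]
The error system \eqref{eq:errsys}, with noise coefficients $N_i\oplus\widetilde N_i$, has fundamental matrix $\Phi\oplus\widetilde\Phi$ and hence Hankel operator $\Delta(\Hs)$. So we may again consider a single system. The initial state contributes $C\Phi(\cdot)\Bin w=\Hs(0,w)$ to the output, and this has norm at most $\|\Hs\|\,|w|$. By linearity it remains to treat $w=0$.

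\smallsection{Step 1: The kernel}
Let $h(t):=\|Q(t)^{1/2}B\|_{\HS}$ and $\kappa(t,s):=Q(t)^{1/2}P(s)^{1/2}$. Then
\[\|\kappa(t,s)\|_{\HS}^2=\tr\big(Q(t)P(s)\big)=\tr\big(Q(t+s)BB^T\big)=h(t+s)^2.\]
The operator with kernel $\kappa$ is $W_\circ R_\circ$, where $W_\circ x:=Q(\cdot)^{1/2}x$ and $R_\circ f:=\int_0^\infty P(s)^{1/2}f(s)\,ds$. By \eqref{eq:gram}, $W_\circ^*W_\circ=W^*W$ and $R_\circ R_\circ^*=R_BR_B^*$. Hence $W_\circ R_\circ$ and $WR_B$ have the same non-zero singular values, namely the square roots of the non-zero eigenvalues of $W^*WR_BR_B^*$. Lemma \ref{lemm:kernel} gives
\begin{equation}
\label{eq:h}
\|h\|_{L^1}\le2\|WR_B\|_{\TC}\le2\|\Hs\|_{\TC}.
\end{equation}

\smallsection{Step 2: The dissipation inequality}
Fix $\gamma>\|h\|_{L^1}$ and put
\[\rho(t):=\frac{\gamma}{\gamma-\int_0^th(s)\,ds},\qquad S:=\int_0^\infty\rho(t)Q(t)\,dt\ge0.\]
The weight $\rho$ is bounded, with $\rho(0)=1$ and $\rho'=\rho^2h/\gamma$. Since $\mathcal L^*Q=Q'$, integration by parts yields $\mathcal L^*S=-C^TC-\int_0^\infty\rho'Q\,dt$. For $x\in\R^d$ and $a\in\R^n$,
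\[2\langle Sx,Ba\rangle\le\int_0^\infty2\rho\,|Q^{1/2}x|\,h\,|a|\,dt\le\int_0^\infty\big(\rho'\,|Q^{1/2}x|^2+\gamma h\,|a|^2\big)\,dt.\]
Together these give
\begin{equation}
\label{eq:diss}
\langle(\mathcal L^*S)x,x\rangle+2\langle Sx,Ba\rangle\le\gamma^2|a|^2-|Cx|^2.
\end{equation}

\smallsection{Step 3: The delay terms}
Since $X_0=0$, It\^o's formula reads
\[\E\langle SX_t,X_t\rangle=\E\int_0^t\Big(2\langle SX_s,AX_s+Bu(s)\rangle+\sum_i|S^{1/2}N_iX_{s-\tau_i}|^2\Big)\,ds.\]
The history is zero, so replacing $X_{s-\tau_i}$ by $X_s$ can only increase the integral. By \eqref{eq:diss},
\[0\le\E\langle SX_t,X_t\rangle\le\E\int_0^t\big(\gamma^2|u(s)|^2-|CX_s|^2\big)\,ds.\]
Let $t\to\infty$ and $\gamma\downarrow\|h\|_{L^1}$, and apply \eqref{eq:h}.
\end{proof}

\section{Examples}
\label{sec:examples}

\smallsection{Example: A scalar system}
Let both systems have $K=\R$, $A=-1$, $N=0$, $B=b>0$, and $\Bin=1$, and take $C=1$, $\widetilde C=0$. Then $\Delta(\Hb)=WR$ has rank one, with $W^*W=1/2$ and $RR^*=(b^2+3)/2$. For $w=0$, $v=0$, and $u$ equal to $\varepsilon>0$ on $(0,T_0)$ and zero afterwards, we find
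\[\|\Delta(C\varphi)\|_{L^2}=\varepsilon b\sqrt{T_0-1+e^{-T_0}},\qquad\|\Delta(\Hb)\|_{\TC}=\tfrac12\sqrt{b^2+3}.\]
The right-hand side of \eqref{eq:main} equals $\varepsilon\sqrt{(b^2+3)T_0}$. Letting $b,T_0\to\infty$ shows that the factor $2$ in \eqref{eq:main} cannot be lowered. With the misplaced bracket of Remark \ref{rem:bracket}, the bound would be $2\varepsilon^2\sqrt{(b^2+3)T_0}$, which is smaller than the error for small $\varepsilon$.

\smallsection{Example: Linear delay equations}
Consider two equations
\[\varphi'(t)=A\varphi(t)+N\varphi(t-\tau)+Bu(t)\]
on $(0,T_0)$, with initial data as in \eqref{eq:bild} and semigroups bounded by $Me^{-\omega t}$. Choose $\lambda>0$ so large that $N/\lambda$ and $\widetilde N/\lambda$ satisfy Assumption \ref{ass:stab}, and let $\Hb_\lambda$ be the Hankel operator formed with $N/\lambda$. Theorem \ref{theo:det}, with $v=\lambda$ on $(0,T_0)$ and both controls zero afterwards, gives
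\[\|\Delta(C\varphi)\|_{L^2(0,T_0)}\le e^{\lambda^2T_0/2}\Big(\|\Delta(\Hb_\lambda)\|\,|w|+2\|\Delta(\Hb_\lambda)\|_{\TC}\|u\|_{L^2(0,T_0)}\Big).\]
The rescaling in \cite[Section 5]{BR} corresponds to $\lambda=T_0^{-1/2}$. When this value is admissible, the prefactor is $\sqrt e$.

\end{document}
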